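\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\esup}{\operatornamewithlimits{ess.sup}}

\title{Max-plus Control with Finite Gain:\\ Risk-sensitive Limits and the Morse Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-plus control problems are small noise limits of risk-sensitive problems, provided that the control may react to the noise arbitrarily sharply. This paper finds the limit when it may not. The control is the output of a differential equation of any finite dimension, driven by the state, with Lipschitz constant (gain) $K$. The horizon is finite, the dynamics and running costs are bounded and Lipschitz, the control set is compact and convex, and the max-plus additive cost is quasiconvex in the control. If $K$ and the risk sensitivity $\theta$ tend to infinity with $K/\theta\to\kappa<\infty$, then the optimal exponent converges. The limit is the lower envelope of the smooth generating functions which satisfy the quasivariational inequality of dynamic programming with one new term, $\kappa$ times the Morse index. For $\kappa=0$ it is the best max-plus cost of Lipschitz controllers. In the problem of Fleming, Kaise and Sheu, the limit reaches their value at a finite $\kappa$, while for $\kappa=0$ it is not computable in general. For a class of scalar problems with concave terminal cost, it is obtained for every $\kappa$ from parabolic equations in the costate.
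\end{abstract}

\section{Introduction}

When the noise in a controlled system is small and the controller is correspondingly averse to risk, stochastic control turns into a deterministic game against a disturbance. This principle, which links risk-sensitive and $H$-infinity control, goes back to Jacobson \cite{J73} and Whittle \cite{W90}. It was proved for nonlinear diffusions in \cite{FM92}, \cite{Ja92}. See \cite{CN26} for a recent path-dependent version. In Maslov's idempotent calculus the game is again a stochastic control problem, in which expectations are max-plus expectations \cite{F04}, \cite{FKS}.

Our starting point is a pair of results of Fleming, Kaise and Sheu \cite{FKS}. Consider the diffusion
\begin{equation}\label{sde}
dX(s)=f(X(s),u(s))ds+\theta^{-1/2}\sigma(X(s),u(s))dW(s),\quad X(0)=x_0\in\R^n,
\end{equation}
with control $u(s)\in U$, and its max-plus counterpart
\begin{equation}\label{ode}
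\dot x(s)=f(x(s),u(s))+\sigma(x(s),u(s))v(s),\quad x(0)=x_0 .
\end{equation}
A functional $Z$ of the disturbance $v\in L^2[0,T]$ has the max-plus expectation $E^+[Z]=\sup_v\{Z(v)-\frac12\int_0^T|v|^2ds\}$. Let $V(t,x)$ be the value function for minimizing $E^+[\esup_s l(x(s),u(s))]$ over the strategies of \cite{FKS}. It is a viscosity solution of the quasivariational inequality (QVI)
\begin{equation}\label{qvi}
\min_{u\in U}\max\{V_t+H^u(x,V_x),\ l(x,u)-V\}=0,\qquad H^u=\tfrac12|\sigma^Tp|^2+f\cdot p .
\end{equation}

\noindent{\bf Limit theorem} \cite[Theorem 6.3]{FKS}. With the infimum taken over all progressively measurable controls,
\begin{equation}\label{fkslim}
\lim_{\theta\to\infty}\theta^{-1}\log\inf E\int_0^Te^{\theta l(X(s),u(s))}ds=V(0,x_0).
\end{equation}

\noindent{\bf Verification theorem} \cite[Theorem 2.1]{FKS}. If \eqref{qvi}, with its terminal condition, has a sufficiently regular solution and a Lipschitz minimizer $\underline u(t,x)$, then $\underline u$ is optimal among Lipschitz Markov policies.

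\medskip
These two results concern different controllers. The controls in \eqref{fkslim} may depend discontinuously on the noise, and it has been known since Barabanova and Subbotin \cite{BS70} that continuous strategies can be strictly worse than discontinuous ones in a differential game. See also \cite{Br01}. One is led to ask how well Lipschitz controllers can do when the verification theorem does not apply, how large their Lipschitz constants must be for \eqref{fkslim} to survive, and what replaces $V$ when the constants are smaller.

We answer these questions for controllers with memory,
\[
\dot z(s)=g(s,X(s),z(s)),\qquad u(s)=h(s,z(s)),
\]
where $z$ has any finite dimension, $h$ is $1$-Lipschitz and $g$ is $K$-Lipschitz. We call $K$ the gain. We assume that $f,\sigma,l$ are bounded and Lipschitz, that $U$ is compact and convex, and that $l$ has convex sublevel sets in $u$. The noise may be degenerate and may depend on the control. Integral and terminal costs are also allowed, so the classical exponential-of-integral criterion is included. Let $V_{\theta,K}$ be $\theta^{-1}\log$ of the best risk-sensitive cost with gain $K$. The main result, Theorem \ref{main}, says that if $K_\theta\to\infty$ and $K_\theta/\theta\to\kappa<\infty$, then
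\begin{equation}\label{intro}
\lim_{\theta\to\infty}V_{\theta,K_\theta}=V^\kappa:=\inf_S\min_\xi S(0,x_0,\xi).
\end{equation}
Here $S(t,x,\xi)$ ranges over the smooth functions, coercive in any finite number of auxiliary variables $\xi$, such that
\begin{equation}\label{introq}
\min_{u\in U}\max\{S_t+H^u(x,S_x)-\kappa\ind S_{\xi\xi},\ l(x,u)-S\}\le0\quad\text{wherever }S_\xi=0 .
\end{equation}
The symbol $\ind$ denotes the Morse index, that is, the number of negative eigenvalues.

Such an $S$ is a generating function in the sense of symplectic geometry, where these functions are used to construct variational solutions of Hamilton--Jacobi equations \cite{Ch91}, \cite{V92}, \cite{R18}. At minima in $\xi$, \eqref{introq} implies that $\min_\xi S$ is a viscosity supersolution of \eqref{qvi}. The conditions at saddle points have no counterpart in \eqref{qvi}. They reflect the fact that a continuous controller which must choose between several good plans can be made to hesitate. Hesitation in $j$ independent directions for a time $\tau$ has probability about $e^{-jK\tau}$. For $j=1$ this is the familiar failure law of electronic synchronizers \cite{M81}, \cite{Ve80}. The content of \eqref{intro} is that this effect accounts for the whole loss due to finite gain, and that no design can reduce the loss further. We know of no earlier limit theorem of this kind.

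Section 2 formulates the problem. Section 3 contains a verification theorem, which turns a solution of \eqref{introq} into a controller. The controller descends $S$ in $\xi$, using directions of negative curvature as in \cite{MS79}.

Section 4 proves the converse, which is the main step. From an arbitrary controller at one large $\theta$ we construct a solution of \eqref{introq}. A family of tilted closed loop trajectories serves as a guide, in the manner of Krasovskii and Subbotin \cite{KS88}. The family has exponentially many distinguishable members. Its entropy is paid for by a multiscale potential, which grows only where it creates Morse index.

Section 5 deduces \eqref{intro} and shows that $V^\kappa$ is continuous in $\kappa$, and that $V^0$ is the best max-plus cost of Lipschitz controllers. In the setting of \cite{FKS}, $V^\kappa=V(0,x_0)$ for all large $\kappa$. So whenever $V^0>V(0,x_0)$, there is a sharp threshold for the gain, proportional to $\theta$.

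Section 6 gives a comparison theorem for state-independent dynamics with concave terminal cost, and uses it to find $V^\kappa$ in dimension one. In Section 7 we show that no algorithm approximates $V^0$ in general.

\section{Max-plus control with finite gain}
\subsection{Problem formulation}

Fix $T>0$ and $x_0$. From now on $f$ and $\sigma$ may also depend on time. We treat together the three criteria listed in \cite[Section 2.2]{FKS}: a max-plus additive running cost $l$, a max-plus multiplicative running cost $L$, and a terminal cost $G$. The following are standing assumptions.
\begin{itemize}
\item[(A1)] $U$ is a compact convex subset of a Euclidean space.
\item[(A2)] $f,\sigma,L,l$ are bounded and Lipschitz on $[0,T]\times\R^n\times U$. The function $G:\R^n\to\R$ is such that $\max\{G,-M\}$ is bounded and Lipschitz for every $M$.
\item[(A3)] The sets $\{u\in U: l(t,x,u)\le r\}$ are convex.
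\end{itemize}
One of $l$ and $G$ may be omitted, by setting it equal to $-\infty$. We write
\[
H^u(t,x,p)=\tfrac12|\sigma(t,x,u)^Tp|^2+f(t,x,u)\cdot p+L(t,x,u).
\]

A \emph{controller} $\mathcal C$ is a system of any finite dimension
\begin{equation}\label{ctr}
\dot z(s)=g(s,X(s),z(s)),\quad z(0)=0,\qquad u(s)=h(s,z(s))\in U,
\end{equation}
where $g$ and $h$ are continuous apart from jumps at finitely many fixed times, $h(s,\cdot)$ is $1$-Lipschitz, and $g(s,\cdot,\cdot)$ is $K$-Lipschitz for some $K$ independent of $s$. All norms are Euclidean. We then say that $\mathcal C$ has \emph{gain} at most $K$. Any other Lipschitz constant of $h$ can be reduced to $1$ by rescaling $z$.

Let $\mathcal L(s)=\int_0^sL\,dr$, evaluated along the trajectory. The risk-sensitive cost for \eqref{sde}, and the max-plus cost for \eqref{ode}, are
\begin{align*}
J_\theta(\mathcal C)&=E\Big[\int_0^Te^{\theta(\mathcal L(s)+l(s,X(s),u(s)))}ds+e^{\theta(\mathcal L(T)+G(X(T)))}\Big],\\
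J(\mathcal C)&=E^+\Big[\max\Big\{\esup_{s\le T}\big(\mathcal L(s)+l(s,x(s),u(s))\big),\ \mathcal L(T)+G(x(T))\Big\}\Big].
\end{align*}
For a fixed controller the closed loop is an It\^o equation with Lipschitz coefficients. The Freidlin--Wentzell theorem (see \cite{BD98}, and \cite{F04} for the max-plus additive cost) therefore gives
\begin{equation}\label{fw}
\lim_{\theta\to\infty}\theta^{-1}\log J_\theta(\mathcal C)=J(\mathcal C).
\end{equation}
Our object is
\[
V_{\theta,K}=\theta^{-1}\log\inf\{J_\theta(\mathcal C):\mathcal C\text{ has gain at most }K\},\qquad\theta\ge1 .
\]
It is bounded below uniformly in $\theta$ and $K$, because $X(T)$ lies in a fixed ball with probability at least $1/2$.

\subsection{Supersolutions with an index term}

For a symmetric matrix $M$, let $\ind M$ be the number of negative eigenvalues, and let $\ind_aM$ be the number of eigenvalues $\le a$.

\begin{defi}
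Let $\kappa\ge0$. A \emph{$\kappa$-supersolution} is a function $S\in C^\infty([0,T]\times\R^n\times\R^m)$, for some $m$, with the following properties: $S\to\infty$ as $|\xi|\to\infty$, locally uniformly in $(t,x)$; $S(T,x,\xi)\ge G(x)$; and
\begin{equation}\label{gq}
\min_{u\in U}\max\{S_t+H^u(t,x,S_x)-\kappa\ind S_{\xi\xi},\ l(t,x,u)-S\}\le0
\end{equation}
at every point where $S_\xi=0$. We denote by $V^\kappa$ the infimum of $S(0,x_0,\xi)$ over all such $S$ and all $\xi$.
\end{defi}

The costs and \eqref{gq} do not change if $L,l,G,S$ are replaced by $L-c$, $l+ct$, $G+cT$, $S+ct$. We may thus assume throughout that $L\le0$. Put $\bar l=\max\{\sup l,\sup G\}$. Then $J_\theta\le(T+1)e^{\theta\bar l}$, and $\bar l+|\xi|^2$ is a $\kappa$-supersolution.

We use the partitions $t_k=k\Delta$, $\Delta=T/N$. For a path $Y$, set
\[
O_k=\sup_{t_k\le s\le t_{k+1}}|Y(s)-Y(t_k)|,\qquad Q_k=\Delta^{-1}\sum_{i<k}O_i^2 .
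\]

\begin{lem}\label{osc}
Let $dY=\alpha\,ds+\theta^{-1/2}\varsigma\,dW$ in $\R^n$, with adapted coefficients bounded by $B$. There is $c_B>0$, depending only on $B,n,T$, such that $E\exp(\theta c_BQ_N)\le(2n+1)^Ne^\theta$.
\end{lem}

\begin{proof}
We have $O_k^2\le2B^2\Delta^2+2M^2$, where $M$ is the maximal norm of the martingale part on the $k$th interval. Conditionally on the past, $P(M^2>r)\le2ne^{-ar}$ with $a=\theta/(2nB^2\Delta)$. Hence the conditional mean of $e^{aM^2/2}$ is at most $2n+1$. Take $c_B^{-1}=2B^2\max\{4n,T\}$ and iterate.
\end{proof}

\section{Verification theorem}

We begin with a descent step. Given $\delta>0$, fix a smooth $\pi:\R\to[0,1]$ equal to $1$ on $(-\infty,-2\delta]$ and to $0$ on $[-\delta,\infty)$. It acts on symmetric matrices as a Lipschitz map. Let $\sat(y)=y/\max\{1,|y|\}$.

\begin{lem}\label{desc}
Let $F$ have second and third derivatives bounded by $B$. For $\Gamma\ge0$ and a vector $\omega$, put $y=\sat(\Gamma\pi(D^2F)(\nabla F+\omega))$, with derivatives taken at $\xi$. There is $\mu_0=\mu_0(B,\delta)>0$ such that for $0\le\mu\le\mu_0$,
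\[
F(\xi-\mu(\nabla F+y))\le F(\xi)-\frac\mu2|\nabla F|^2-\frac{\delta\mu^2}8|y|^2+\frac2\delta|\omega|^2 .
\]
The bounds on $F$ are needed only within distance $\mu(|\nabla F|+1)$ of $\xi$.
\end{lem}

\begin{proof}
By construction $y\cdot(\nabla F+\omega)\ge0$ and $D^2F\,y\cdot y\le-\delta|y|^2$. Move first by $-\mu y$ and then by $-\mu\nabla F$. By Taylor's formula, the increment of $F$ is at most
\[
\mu|\omega||y|-\tfrac\delta2\mu^2|y|^2+B\mu^3|y|^2-\mu|\nabla F|^2+B\mu^2|\nabla F||y|+B\mu^2|\nabla F|^2 .
\]
Apply Young's inequality to the two mixed terms, allotting $\delta\mu^2|y|^2/8$ to each, and take $\mu$ small.
\end{proof}

\begin{thm}\label{ver}
Let $S$ be a $\kappa$-supersolution and $\xi_0\in\R^m$.

\noindent\textup{(a)} If $K_\theta\to\infty$ and $\liminf K_\theta/\theta\ge\kappa$, then $\limsup V_{\theta,K_\theta}\le S(0,x_0,\xi_0)$.

\noindent\textup{(b)} If $\kappa=0$, then $\inf_{\mathcal C}J(\mathcal C)\le S(0,x_0,\xi_0)$.
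\end{thm}

\begin{proof}
By adding a small multiple of $T+1-t$ to $S$, we may assume that \eqref{gq} is strict. We may also assume $S_0:=S(0,x_0,\xi_0)<\bar l$. Apply Lemma \ref{osc} to $X$, and choose $C_0$ with $\bar l+1-c_BC_0<S_0$. For any controller, the complement of $\mathcal E=\{Q_N\le C_0\}$ contributes $O(e^{\theta S_0})$ to $J_\theta$ as $\theta\to\infty$. On $\mathcal E$ we have $|X-x_0|\le\sqrt{TC_0}$. Consider the compact set
\[
\mathcal K=\{\zeta=(t,x,\xi):|x-x_0|\le\sqrt{TC_0},\ S(\zeta)\le\bar l\}.
\]
Constants $C$ in this proof do not depend on $\Delta$ or $\theta$.

\emph{Step 1: a Lipschitz selection.} Each point of $\mathcal K$ has a neighborhood, a control value $u$ and a number $\delta>0$ such that on the neighborhood $l(t,x,u)<S$, and one of the inequalities
\[
|S_\xi|>\delta,\qquad S_t+H^u(t,x,S_x)\le\kappa\ind_{-2\delta}S_{\xi\xi}-\delta
\]
holds throughout. If $S_\xi=0$ at the point, this follows from \eqref{gq}. Otherwise take the $u$ given by \eqref{gq} at a minimizer of $S(t,x,\cdot)$. Choose a finite subcover with control values $u_i$, the smallest $\delta$, and a subordinate Lipschitz partition of unity $\alpha_i$.

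Consider the $1$-periodic step function of $\tau$ which takes the values $u_i$ on successive intervals of lengths $\alpha_i(\zeta)$. Let $\underline u(\zeta,\tau)$ be its average over $[\tau,\tau+r]$. This function is Lipschitz, and it differs from the step function on a set of measure $O(r)$ per period. For small $r$, (A1) and (A3) give, on $\mathcal K$,
\begin{equation}\label{sel}
\begin{gathered}
l(t,x,\underline u(\zeta,\tau))\le S,\\
S_t+\int_0^1H^{\underline u(\zeta,\tau)}(t,x,S_x)d\tau\le\kappa\ind_{-2\delta}S_{\xi\xi}\quad\text{if }|S_\xi|\le\delta .
\end{gathered}
\end{equation}
Fix $\mu>0$ so that Lemma \ref{desc} applies to $S(t,x,\cdot)$ at all points of $\mathcal K$. In the definition of the controller, $\underline u$, $S_\xi$ and $\pi(S_{\xi\xi})$ are extended from $\mathcal K$ as bounded Lipschitz functions, with $\underline u\in U$.

\emph{Step 2: the controller.} Take vectors $\omega_0,\dots,\omega_{N-1}\in\R^m$ with $|\omega_k|\le\Delta<1$, and let $\Gamma=e^{K_\theta(\Delta-\Delta^2)}$. For $k\ge1$ let $x_k$ be the average of $X$ over $[t_{k-1},t_k]$. With $\zeta_k=(t_k,x_k,\xi_k)$, define
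\begin{gather*}
u(s)=\underline u(\zeta_k,(s-t_k)/\Delta)\quad\text{on }[t_k,t_{k+1}),\\
r_k=\pi(S_{\xi\xi}(\zeta_k))(S_\xi(\zeta_k)+\omega_k),\quad y_k=\sat(\Gamma r_k),\quad\xi_{k+1}=\xi_k-\mu(S_\xi(\zeta_k)+y_k).
\end{gather*}
This has the form \eqref{ctr}, with $z=(a_1,\dots,a_N,w_0,\dots,w_{N-1})$. On $[t_k,t_{k+1})$ only $a_{k+1}$ and $w_k$ move. We let $\dot a_{k+1}=X/\Delta$. We let $\dot w_k=r_k/\Delta^2$ for a time $\Delta^2$, and $\dot w_k=K_\theta w_k$ for the rest of the interval. The final values are $x_{k+1}$ and $\Gamma r_k$. So $\zeta_k$ is a Lipschitz function of the components already frozen, with a constant independent of $\theta$ and the $\omega_i$. After rescaling $z$, the gain is at most $\max\{K_\theta,C_\Delta\}$, where $C_\Delta$ does not depend on $\theta$. This equals $K_\theta$ for large $\theta$.

\emph{Step 3: a pathwise estimate.} If $\zeta_k\in\mathcal K$, put $p_k=S_x(\zeta_k)$ and
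\begin{gather*}
M_k=\theta^{-1/2}\int_{t_k}^{t_{k+1}}p_k\cdot\sigma\,dW-\frac12\int_{t_k}^{t_{k+1}}|\sigma^Tp_k|^2ds,\\
P_k=\kappa\Delta\,1_{\{|y_k|<1\}}\ind_{-2\delta}S_{\xi\xi}(\zeta_k).
\end{gather*}
Otherwise put $M_k=P_k=0$. Let $k^*$ be the first $k$ with $\zeta_k\notin\mathcal K$, or $N$ if there is none. Let $S_k=S(t_k,X(t_k),\xi_k)$ and $\eps_k=\Delta+O_{k-1}+O_k$, with $O_{-1}=0$. On $\mathcal E$ we have $\sum\eps_k^2\le C\Delta$.

On $\mathcal E$ and for $k<k^*$, Taylor's formula gives
\begin{multline*}
S(t_{k+1},X(t_{k+1}),\xi_k)-S_k+\mathcal L(t_{k+1})-\mathcal L(t_k)\\
\le M_k+\Delta\Big(S_t(\zeta_k)+\int_0^1H^{\underline u(\zeta_k,\tau)}(t_k,x_k,p_k)d\tau\Big)+C\eps_k^2 .
\end{multline*}
The $\xi$-gradients of $S(t_{k+1},X(t_{k+1}),\cdot)$ and $S(t_k,x_k,\cdot)$ differ by at most $C\eps_k$ between $\xi_k$ and $\xi_{k+1}$. So Lemma \ref{desc} and Young's inequality give
\[
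S_{k+1}-S(t_{k+1},X(t_{k+1}),\xi_k)\le-\frac\mu4|S_\xi(\zeta_k)|^2-\frac{\delta\mu^2}{16}|y_k|^2+C\eps_k^2 .
\]
If $|S_\xi(\zeta_k)|>\delta$ or $|y_k|=1$, this decrease outweighs the term of order $\Delta$ above, when $\Delta$ is small. Otherwise that term is at most $P_k$, by \eqref{sel}. Hence
\[
\mathcal L(t_k)+S_k\le S_0+C\Delta+\sum_{i<k}(M_i+P_i),\qquad k\le k^* .
\]
On $[t_k,t_{k+1})$ with $k<k^*$, \eqref{sel} gives $\mathcal L+l\le\mathcal L(t_k)+S_k+C\sqrt\Delta$. If $k^*<N$, then $S(\zeta_{k^*})>\bar l$. As $L\le0$, all later exponents in $J_\theta$ then obey this bound with $k=k^*$. If $k^*=N$, then $G(X(T))\le S_N$. The contribution of $\mathcal E$ to $J_\theta$ is therefore at most
\begin{equation}\label{contr}
(T+1)e^{\theta(S_0+C\sqrt\Delta)}\sum_{k=0}^NE\exp\Big(\theta\sum_{i<k}(M_i+P_i)\Big).
\end{equation}

\emph{Step 4: choice of the $\omega_k$.} Let them be uniform in the ball of radius $\Delta$, independent of each other and of $W$. Condition on $W$ up to time $t_k$ and on $\omega_0,\dots,\omega_{k-1}$. Then $M_k$ and $P_k$ are independent, and $e^{\theta M_k}$ has mean $1$. Suppose $\zeta_k\in\mathcal K$ and let $j=\ind_{-2\delta}S_{\xi\xi}(\zeta_k)$. The event $|y_k|<1$ confines a $j$-dimensional projection of $\omega_k$ to a ball of radius $1/\Gamma$. So its probability is at most $C(\Delta\Gamma)^{-j}$, and the conditional mean of $e^{\theta P_k}$ is at most
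\[
1+C\max_{0\le j\le m}\big(e^{\theta\kappa\Delta}/(\Delta\Gamma)\big)^j\le e^{\theta(m\kappa\Delta^2+o(1))}.
\]
Averaging \eqref{contr}, we find deterministic $\omega_k$ for which $\theta^{-1}\log J_\theta\le S_0+C\sqrt\Delta+o(1)$. Letting $\theta\to\infty$ and then $\Delta\to0$ proves (a).

If $\kappa=0$, then $P_k=0$, and we can take $\Gamma=0$, $\omega_k=0$ and omit the $w_k$. The controller no longer depends on $\theta$, and (b) follows from \eqref{fw}.
\end{proof}

\section{Converse theorem}

Call a $\kappa$-supersolution \emph{tame} if $S-|\xi|^2$ and all its derivatives are bounded.

\begin{thm}\label{conv}
There is a constant $C$, and for each sufficiently small $\eta>0$ a number $\eta'>0$, with the following property. For each $\kappa\ge0$ there is $\theta_0$ such that, if $\theta\ge\theta_0$ and $\mathcal C$ has gain at most $(\kappa+\eta')\theta$, then some tame $\kappa$-supersolution satisfies
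\[
S(0,x_0,0)\le\theta^{-1}\log J_\theta(\mathcal C)+C\eta .
\]
\end{thm}

The proof occupies this section. Constants $C$ depend only on the data, and constants $C_\eta$ also on $\eta$. We shall choose a large number $A$, and then $N$, depending only on $\eta$ and the data. The constants $C_\eta$ do not depend on $A$ or $N$. The symbols $o(1)$ and $O(1/\theta)$ refer to $\theta\to\infty$ with $\eta,A,N,\kappa$ fixed, and are uniform in $\mathcal C$. Put
\begin{gather*}
c=\theta^{-1}\log J_\theta(\mathcal C)\ge-C,\qquad\lambda=1-\eta,\qquad\eta'=\eta/(4nN),\\
K=(\kappa+\eta')\theta,\qquad\kappa'=\kappa+2\eta',\qquad b=\lfloor e^{\kappa'\theta\Delta}\rfloor .
\end{gather*}
For large $\theta$ we have $e^{K\Delta}\le b$.

Let $\varphi(y)=\eta\log(1+|y|^2/\eps^2)$, with $\eps$ so small that $\varphi(y)\ge1/\eta$ for $|y|\ge\eta$. The derivatives of $\varphi$ are bounded, and
\begin{equation}\label{phi}
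|y||\nabla\varphi(y)|\le2\eta .
\end{equation}
Let $\Lambda=\sup|\nabla\varphi|$. Fix a smooth convex $\chi\ge0$ on $\R^n$ with $\chi(p)=0$ for $|p|\le\Lambda$ and $\chi(p)\ge1/\eta$ for $|p|\ge\Lambda+1$. The auxiliary variable $\xi$ will be a sequence of costates $\p=(p_0,\dots,p_{N-1})$, at first in the box $\mathcal B=[-\Lambda-2,\Lambda+2]^{nN}$.

\subsection{Tilted trajectories}

Let $\mathcal G$ be the finite set of $\p\in[-\Lambda-3,\Lambda+3]^{nN}$ with $\theta\p\in b^{-N-1}\mathbb Z^{nN}$. Write the fractional part of each coordinate of $\theta\p$ with $N+1$ digits in base $b$. Let $\nu(\p)$ be the total number of these digits which differ from both $0$ and $b-1$. Each digit contributes a factor $2+(b-2)/b\le3$ to the following sum, so
\begin{equation}\label{kraft}
\sum_{\p\in\mathcal G}b^{-\nu(\p)}\le(C_\eta\theta\,3^{N+1})^{nN}.
\end{equation}

For $\p\in\mathcal G$, let $p(s)=p_i$ on $[t_i,t_{i+1})$. Using the same Brownian motion for all $\p$, solve
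\[
dY=\big(f+\sigma\sigma^Tp(s)\big)ds+\theta^{-1/2}\sigma\,dW,\qquad Y(0)=x_0 .
\]
The coefficients are evaluated at $(s,Y,u)$, and $u$ is the output of $\mathcal C$ driven by $Y$. Set
\begin{equation}\label{R}
\begin{aligned}
R(s)&=\int_0^sp\cdot dY-\int_0^sH^{u}(r,Y,p)dr\\
&=\theta^{-1/2}\int_0^sp\cdot\sigma\,dW+\frac12\int_0^s|\sigma^Tp|^2dr-\mathcal L(s).
\end{aligned}
\end{equation}
Let $Z_k(\p)=(Y(t_k),R(t_k),Q_k)$, and let $c_\eta$ be the constant of Lemma \ref{osc} for these processes $Y$.

\begin{lem}\label{good}
For large $\theta$ there is a sample point at which the following hold.

\noindent\textup{(i)} For every $\p\in\mathcal G$,
\begin{multline*}
\int_0^Te^{\theta(l(s,Y(s),u(s))-R(s)-c)}ds+e^{\theta(G(Y(T))-R(T)-c)}\\
+\sum_{k=0}^Ne^{-\theta R(t_k)}+e^{\theta(c_\eta Q_N-1)}\le e^{\theta\eta}b^{\nu(\p)} .
\end{multline*}
\textup{(ii)} For every $k$, and all $\p,\p'\in\mathcal G$ with $|p_i-p_i'|\le b^{-(k-i+1)}$ for $i<k$, we have $|Z_k(\p)-Z_k(\p')|\le1/\theta$.
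\end{lem}

The proof is in the Appendix. Part (ii) is the only place where the bound on the gain is used. We fix such a sample point, so that the rest of the argument is deterministic.

For $\p\in\mathcal B$, define $\p^k\in\mathcal G$ as follows. For $i<k$, round each coordinate of $p_i$ down to a multiple of the mesh $h_{ki}=\theta^{-1}b^{-(k-i+1)}$. For $i\ge k$, replace $p_i$ by $0$. Let $\hat Z_k$ be the convolution of the step function $\p\mapsto Z_k(\p^k)$ with a product mollifier of radius $h_{ki}$ in each coordinate of $p_i$, $i<k$. Lemma \ref{good}(ii) has two consequences. The value $\hat Z_k(\p)$ is within $2/\theta$ of $Z_k(\p^k)$ and, if $k<N$, of $Z_k(\p^{k+1})$. Also, the first and second derivatives of $\hat Z_k$ in the variables $p_i/h_{ki}$ are $O(1/\theta)$.

Let $\bar Z(t,\p)=(\bar Y,\bar R,\bar Q)$ be the piecewise linear interpolation in time of the values $\hat Z_k(\p)$ at the times $t_k$.

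\subsection{A multiscale potential}

Choose $\delta>0$ with $nN(\kappa'(1+\delta)^2-\kappa+\delta)\le\eta$. Let $\gamma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $\Delta$ on $[\Delta,\infty)$, with $\gamma'\le1+\delta$. Let $\psi$ be the $1$-periodic function with
\[
\psi(y)=\min\{1,by,b(1-y)\}+\delta y(1-y),\qquad0\le y\le1 .
\]
To each real coordinate $y$ of $p_i$ we attach the function
\begin{equation}\label{pot}
\kappa'\sum_{j\ge0}\gamma\big(t-(i+j-2)\Delta\big)\,\psi(b^j\theta y).
\end{equation}
For $t\in[t_k,t_{k+1}]$, the terms with $j\le k-i+1$ have $\gamma=\Delta$, the term $j=k-i+2$ is growing, and the others vanish. Mollify \eqref{pot} in $y$ with a radius $\varrho$, and let $\Pi(t,\p)\ge0$ be the sum of the results over all $nN$ coordinates. Call a coordinate \emph{active} at $(t,\p)$ if it contributes more than $\delta$ to $\Pi_t$. Let $\iota(t,\p)$ be the number of active coordinates.

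\begin{lem}\label{Pi}
If $\varrho$ is small enough, depending on $\theta$, then $\Pi(0,0)\le\eta$, and for $t\in[t_k,t_{k+1}]$ and $\p\in\mathcal B$:

\noindent\textup{(i)} $b^{\nu(\p^{k+1})}\le e^{\theta(\Pi+\eta)}$;

\noindent\textup{(ii)} $\Pi_t\le\kappa\iota+\eta$;

\noindent\textup{(iii)} if a coordinate $y$ of $p_i$ is active, then $i\le k+2$ and $\Pi_{yy}\le-c_0(\theta b^{k-i+2})^2$, where $c_0>0$ does not depend on $\theta$.
\end{lem}

\begin{proof}
The function \eqref{pot} vanishes at $y=0$. If digit number $j+1$ of $\theta y$ is neither $0$ nor $b-1$, then $\psi(b^j\theta y)\ge1$. For $i\le k$, the point $\p^{k+1}$ retains the first $k-i+2$ digits of each coordinate of $\theta p_i$. So the sum before mollification is at least $\kappa'\Delta\nu(\p^{k+1})$. For small $\varrho$ this gives (i) and $\Pi(0,0)\le\eta$. Each coordinate contributes at most $\kappa'(1+\delta)^2$ to $\Pi_t$, which gives (ii).

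Let $y$ be active, so that $j=k-i+2\ge0$. In the growing term, $\gamma'\ge\delta/(\kappa'(1+\delta))$. Hence $\gamma\ge\gamma_0$ there, for some $\gamma_0>0$ independent of $\theta$. Since $\psi$ vanishes at the integers, for small $\varrho$ the point $y$ is at distance more than $\varrho$ from $(\theta b^j)^{-1}\mathbb Z$. On each cell of this lattice all terms of \eqref{pot} are concave, and the growing one has second derivative at most $-2\delta\kappa'\gamma_0(\theta b^j)^2$.
\end{proof}

\subsection{Construction of the supersolution}

Write
\[
q=\nabla\varphi(x-\bar Y),\qquad d_i=p_i-q,\qquad\tau_i(t)=\min\{3\Delta,(t_{i+1}-t)^+\},\qquad\beta=\eta c_\eta/2 .
\]
With a large constant $C_1$ depending only on the data, define on $[0,T]\times\R^n\times\mathcal B$
\begin{multline*}
S^0(t,x,\p)=c+C_1\eta(T+1-t)+\lambda\big(\bar R+\varphi(x-\bar Y)\big)-\beta\bar Q+\Pi\\
+\sum_{i=0}^{N-1}\big(A\tau_i(t)|d_i|^2+\chi(p_i)\big).
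\end{multline*}
Then $S^0(0,x_0,0)\le c+C_1\eta(T+1)+\eta$. The function $S^0$ is smooth on each slab $t_k\le t\le t_{k+1}$. In Steps 1--4 we work on one slab, with one-sided time derivatives at its ends, and the constants $C$, $C_\eta$ do not depend on $C_1$. Given $\p$, the symbols $Y,R,Q,O,u(\cdot)$ refer to the trajectory with parameter $\p'=\p^{k+1}$. By Lemma \ref{Pi}(i), the right side of Lemma \ref{good}(i) for this trajectory is at most $e^{\theta(\Pi+2\eta)}$, where $\Pi=\Pi(t,\p)$.

\emph{Step 1: localization.} It follows that $R(t_j)\ge-\Pi-2\eta$ for all $j$, and $c_\eta Q_N\le1+\Pi+2\eta$. So for large $\theta$ we have $\bar R+\Pi\ge-3\eta$ and $\beta\bar Q\le\eta\Pi/2+2\eta$. Therefore
\begin{equation}\label{low}
S^0\ge c+(C_1-2)\eta+\lambda(\bar R+\Pi)+\frac\eta2\Pi+\lambda\varphi(x-\bar Y)+\sum_i\chi(p_i).
\end{equation}
Let $\mathcal D=\{S^0\le\bar l+3\}$. On $\mathcal D$ the last three terms are at most $C$. For small $\eta$ we conclude that on $\mathcal D$
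\[
|x-\bar Y|\le\eta,\qquad|p_i|\le\Lambda+1,\qquad\Pi\le C_\eta,\qquad Q_N\le C_\eta .
\]
In particular $\mathcal D$ is compact and stays away from the boundary of $\mathcal B$. Moreover $O_k\le C_\eta\sqrt\Delta$, so that by \eqref{R}
\begin{equation}\label{near}
|Y(s)-\bar Y|+|R(s)-\bar R|\le C_\eta\sqrt\Delta+o(1),\qquad t_k\le s\le t_{k+1}.
\end{equation}

\emph{Step 2: choice of a control value.} Fix a point of $\mathcal D$. Let $\bar H$ be the average of $H^{u(s)}(s,Y(s),p_k')$ over $[t_k,t_{k+1}]$. The integrand is bounded by $C_\eta$, so it is at most $\bar H+\eta$ on a set of measure at least $\Delta/C_\eta$. By Lemma \ref{good}(i),
\[
l(s,Y(s),u(s))\le c+R(s)+\Pi+3\eta
\]
outside a set of measure at most $e^{-\theta\eta}$. For large $\theta$, pick $s$ with both properties and let $u=u(s)$. If $N$ and then $\theta$ are large, \eqref{near} gives
\begin{equation}\label{uchoice}
H^u(t,\bar Y,p_k)\le\bar H+2\eta,\qquad l(t,x,u)\le c+\bar R+\Pi+C\eta .
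\end{equation}
Since also $l\le\bar l\le c+C$, we get $l(t,x,u)\le c+\lambda(\bar R+\Pi)+C\eta$. For large $C_1$, \eqref{low} yields
\begin{equation}\label{obst}
l(t,x,u)\le S^0-\eta .
\end{equation}
At $t=T$, take $M$ depending only on the data with $-M\le c$. Lemma \ref{good}(i) gives $\max\{G(Y(T)),-M\}\le c+R(T)+\Pi+2\eta$. The same argument then shows $G(x)\le S^0-\eta$. This inequality also holds outside $\mathcal D$.

\emph{Step 3: the differential inequality.} Suppose in addition that $S^0_\p=0$. For $i\ge k+3$, the variable $p_i$ enters $S^0$ only through $3A\Delta|p_i-q|^2+\chi(p_i)$. This is strictly convex with its minimum at $q$, so $d_i=0$. For $i<k$ we have $\tau_i=0$. For $k\le i\le k+2$ we have $\dot\tau_i=-1$. Let $D^2$ be the sum of $|d_i|^2$ over these last indices, with $i<N$. Then $D\le C_\eta$, and
\[
S^0_x=\lambda q+w,\qquad w=-2A\sum_i\tau_i\nabla^2\varphi(x-\bar Y)\,d_i .
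\]
Once $A$ is chosen, we take $N$ so large that $|w|\le D$. By \eqref{R} and the definition of $Q$,
\[
\bar R_t=p_k\cdot\bar Y_t-\bar H+o(1),\qquad\bar Q_t\ge|\bar Y_t|^2-o(1).
\]
Consequently
\begin{align*}
S^0_t&=-C_1\eta+\lambda\bar R_t-S^0_x\cdot\bar Y_t-\beta\bar Q_t+\Pi_t-AD^2\\
&\le-C_1\eta-\lambda\bar H+(\lambda d_k-w)\cdot\bar Y_t-\beta|\bar Y_t|^2+\Pi_t-AD^2+o(1)\\
&\le-C_1\eta-\lambda\bar H+\Pi_t-(A-\beta^{-1})D^2+o(1).
\end{align*}
Next we use $|a+a'|^2\le\lambda^{-1}|a|^2+\eta^{-1}|a'|^2$, together with \eqref{phi} and $|x-\bar Y|\le\eta$:
\[
H^u(t,x,\lambda q)-\lambda H^u(t,\bar Y,q)\le C\Big(\eta+|x-\bar Y||q|+\frac{|x-\bar Y|^2|q|^2}\eta\Big)\le C\eta .
\]
With \eqref{uchoice}, this gives $H^u(t,x,S^0_x)\le\lambda\bar H+C\eta+C_\eta D$. Choose $A=\beta^{-1}+C_\eta^2/\eta$ and add the two estimates. By Lemma \ref{Pi}(ii), for large $C_1$ and $\theta$,
\begin{equation}\label{diff}
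S^0_t+H^u(t,x,S^0_x)\le\kappa\iota-\eta .
\end{equation}

\emph{Step 4: the index.} Use the variables $\theta b^{k-i+2}p_i$, $i\le k+2$. In these variables the first and second derivatives of $\bar Z$ and of $\p$ are $O(1/\theta)$. As a function of $(\bar Z,\p)$, the difference $S^0-\Pi$ has first and second derivatives bounded uniformly in $\theta$. So its Hessian in the new variables is $O(1/\theta)$. The Hessian of $\Pi$ is diagonal, and by Lemma \ref{Pi}(iii) its active entries are at most $-c_0$. For large $\theta$, therefore, $S^0_{\p\p}$ is negative definite on the span of the active coordinates, and
\[
\ind S^0_{\p\p}\ge\iota .
\]
With \eqref{obst} and \eqref{diff}, this proves \eqref{gq}, with margin $\eta$, at the points of $\mathcal D$ where $S^0_\p=0$.

\emph{Step 5: smoothing and truncation.} Extend $S^0$ slightly beyond $[0,T]$ by the formulas valid on the first and last slabs. Let $S^r$ be its mollification in $t$ with radius $r$. As $r\to0$, $S^r\to S^0$ uniformly, and the derivatives in $(x,\p)$ converge locally uniformly.

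For small $r$, \eqref{gq} holds for $S^r$ at the points where $S^r_\p=0$ and $S^r\le\bar l+2$. Indeed, points of failure would accumulate at a point of $\mathcal D$ with $S^0_\p=0$. There the upper limit of $S^r_t$ is at most the larger one-sided derivative of $S^0$, and the index is lower semicontinuous. This contradicts the margin $\eta$. Also $S^r(T,\cdot)\ge G$ for small $r$.

Let $\Phi$ be smooth, concave and nondecreasing, with $\Phi(a)=a$ for $a\le\bar l$, and constant for $a\ge\bar l+2$. Then $\Phi(S^r)$ is constant outside $\mathcal D$, and we extend it by this constant to all $\p$. Put
\[
S=\Phi(S^r)+\chi_0(\p),
\]
where $\chi_0\ge0$ is smooth, vanishes on $\mathcal B$, and equals $|\p|^2$ for large $\p$. Since $S\ge\min\{S^r,\bar l\}$ on $\mathcal B$ and $S\ge\bar l$ elsewhere, the inequalities involving $l$ and $G$ are preserved. Since $L\le0$, we have $H^u(t,x,\alpha p)\le\alpha H^u(t,x,p)$ for $0\le\alpha\le1$. Where $\Phi'(S^r)>0$, the critical points in $\p$ and their indices are those of $S^r$, so \eqref{gq} holds. Everywhere else $S_t=0$, $S_x=0$ and $S\ge\bar l$, so \eqref{gq} holds again. Thus $S$ is a tame $\kappa$-supersolution, and $S(0,x_0,0)\le S^r(0,x_0,0)\le c+C\eta$. This proves Theorem \ref{conv}. \qed

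\section{Risk-sensitive limits}

\begin{thm}\label{main}
Assume \textup{(A1)--(A3)}.

\noindent\textup{(a)} If $K_\theta\to\infty$ and $K_\theta/\theta\to\kappa\in[0,\infty)$, then $V_{\theta,K_\theta}\to V^\kappa$. The infimum defining $V^\kappa$ may be restricted to tame $\kappa$-supersolutions.

\noindent\textup{(b)} The function $\kappa\mapsto V^\kappa$ is nonincreasing and uniformly continuous on $[0,\infty)$.

\noindent\textup{(c)} $V^0=\inf_{\mathcal C}J(\mathcal C)$, the infimum being over controllers of all dimensions and gains.
\end{thm}

\begin{proof}
Let $\tilde V^\kappa\ge V^\kappa$ be the infimum over tame supersolutions. Theorems \ref{ver} and \ref{conv} give
\[
\limsup V_{\theta,K_\theta}\le V^\kappa\le\tilde V^\kappa\le\liminf V_{\theta,K_\theta}+C\eta
\]
for every small $\eta$. This proves (a). Monotonicity is clear. By Theorem \ref{conv} and (a), $V^\kappa\le V^{\kappa+\eta'}+C\eta$, where $\eta'$ does not depend on $\kappa$. This proves (b). Finally $V^0\le J(\mathcal C)$ by (a) and \eqref{fw}, and Theorem \ref{ver}(b) completes the proof of (c).
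\end{proof}

\begin{rem}
A Lipschitz Markov policy $\underline u(s,x)$ also has max-plus cost at least $V^0$. To see this, use $\dot z=K(x-x_0-z)$ and $u=\underline u(s,x_0+z)$. For disturbances of bounded energy, $|x-x_0-z|\le CK^{-1/2}$. By Gronwall's inequality, the cost tends to that of $\underline u$ as $K\to\infty$. We do not claim that policies without memory attain $V^\kappa$.
\end{rem}

We now return to the problem of \cite{FKS}, by adding the assumption
\begin{itemize}
\item[(A4)] $f,\sigma,l$ are $C^1$ and independent of $t$, $L=0$, and $G$ is omitted.
\end{itemize}
After a shift of time, \cite[Proposition 3.4, Theorems 4.9 and 6.3]{FKS} say that $V$ is bounded and Lipschitz on $[-1,T]\times\R^n$, that it is a viscosity solution of \eqref{qvi} for $-1<t<T$, and that \eqref{fkslim} holds. Let $\Lambda$ be its Lipschitz constant, and put
\[
\kappa^*=\Lambda+\Lambda\|f\|_\infty+\tfrac12\Lambda^2\|\sigma\|_\infty^2 .
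\]

\begin{thm}\label{large}
Assume \textup{(A1)--(A4)}. There is $\kappa_c\in[0,\kappa^*]$ such that $V^\kappa=V(0,x_0)$ for $\kappa\ge\kappa_c$, and $V^\kappa>V(0,x_0)$ for $\kappa<\kappa_c$. Moreover $\kappa_c>0$ if and only if $\inf_{\mathcal C}J(\mathcal C)>V(0,x_0)$.
\end{thm}

\begin{proof}
By \eqref{fkslim}, $V^\kappa\ge V(0,x_0)$. In view of Theorem \ref{main}, it remains to show $V^{\kappa^*}\le V(0,x_0)$. Write $y=(t,x)$, and extend $V$ to a bounded $\Lambda$-Lipschitz function on $\R^{1+n}$. For small $\eps$ let
\[
w(y)=\min_{y'}\{V(y'-(\sqrt\eps,0))+|y-y'|^2/2\eps\}.
\]
This function is $\Lambda$-Lipschitz, and $D^2w\le I/\eps$. At a point of differentiability with $t$ within $\sqrt\eps/2$ of $[0,T]$, its gradient is a subgradient of $V$ at an interior point. So there is $u\in U$ with
\begin{equation}\label{w}
w_t+H^u(x,w_x)\le C\eps,\qquad l(x,u)\le w+C\eps .
\end{equation}
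Let $\tilde w$ be the mollification of $w$ with radius $r\le\eps$, by a kernel positive in the open ball. For $\xi\in\R^{1+n}$ put
\[
S(y,\xi)=\tilde w(\xi)+|y-\xi|^2/2\eps+C_1\eps(T+1-t).
\]
If $S_\xi=0$, then $|y-\xi|\le\Lambda\eps$ and $(S_t+C_1\eps,S_x)=D\tilde w(\xi)$. In particular $S_t+H^u(x,S_x)\le\kappa^*$ for all $u$. If the index is positive, \eqref{gq} follows for large $C_1$, with the $u$ given by \eqref{w} at any point of differentiability within $r$ of $\xi$.

If the index is zero, then $D^2\tilde w(\xi)\ge-I/\eps$. So the nonnegative matrix measure $I/\eps-D^2w$, averaged against the kernel, has trace at most $2(n+1)/\eps$. Let $B'$ be the concentric ball which carries mass $1-\eps$ of the kernel. Then $|D^2w|(B')\le C_\eps r^{n+1}$. By Poincar\'e's inequality, the mean oscillation of $Dw$ on $B'$ is at most $C_\eps r$. For small $r$, some point of $B'$ therefore has $|Dw-D\tilde w(\xi)|\le C\eps$. Using \eqref{w} at that point, we again obtain \eqref{gq}, with $C_1$ independent of $\eps$.

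Thus $S$ is a $\kappa^*$-supersolution. At $y=\xi=(0,x_0)$ its value is at most $V(0,x_0)+C\sqrt\eps$.
\end{proof}

\section{Comparison theorem for concave terminal costs}

To compute $V^\kappa$ one needs lower bounds for all supersolutions. In this section we assume (A1), (A2) and
\begin{itemize}
\item[(A5)] $f=f(t,u)$, $\sigma=\sigma(t)$, $L=L(t,u)$, and $l$ is omitted. Also $G(x)=\min_p\{p\cdot x+G_*(p)\}$, where $G_*$ is smooth and uniformly convex, with bounded derivatives of all orders $\ge2$.
\end{itemize}
Let $H(t,p)=\min_uH^u(t,p)$. The problem is then governed by the equation
\begin{equation}\label{indeq}
\Theta_t+H(t,p)=\kappa\ind\Theta_{pp},\qquad\Theta(T,\cdot)=G_*,
\end{equation}
in the following sense. We write $\langle\Theta\rangle=\min_p\{p\cdot x_0+\Theta(0,p)\}$.

\begin{thm}\label{comp}
Let $\Theta$ be smooth on $[0,T]\times\R^n$, with bounded second and third derivatives in $p$. Assume that $|\Theta_t|\le C(1+|p|^2)$, that $\Theta\to\infty$ as $|p|\to\infty$ uniformly in $t$, and that $\Theta(T,\cdot)=G_*$.

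\noindent\textup{(a)} If $\Theta_t+H\le\kappa\ind\Theta_{pp}$ everywhere, then $V^\kappa\le\langle\Theta\rangle$.

\noindent\textup{(b)} If $\Theta_t+H\ge\kappa\ind_0\Theta_{pp}$ everywhere, then $V^\kappa\ge\langle\Theta\rangle$.
\end{thm}

\begin{proof}
In case (a), $p\cdot x+\Theta(t,p)$ is a $\kappa$-supersolution with $\xi=p$.

For (b) we use the principle of Lazer and Solimini \cite{LS88} that an $n$-dimensional family can be pushed below critical points of index greater than $n$. Suppose that a tame $\kappa$-supersolution has $S(0,x_0,\xi_0)\le\langle\Theta\rangle-\eps(T+2)$ with $\eps>0$. Put
\[
F(t,z)=S(t,x,\xi)-p\cdot x-\Theta(t,p),\qquad z=(x,\xi,p).
\]
Since $\nabla F=(S_x-p,\ S_\xi,\ -x-\Theta_p)$, we have $|z|\le C(1+|\nabla F|)$. Restricting the Hessian to the variables $(\xi,p)$ shows that
\[
\ind D^2F\ge\ind S_{\xi\xi}+n-\ind_0\Theta_{pp}.
\]
So at a critical point of $F(t,\cdot)$ of index at most $n$, we have $F_t\le\kappa(\ind S_{\xi\xi}-\ind_0\Theta_{pp})\le0$. By compactness there is $\delta>0$ such that
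\begin{equation}\label{Ft}
|\nabla F|\le\delta\ \text{ and }\ \ind_{-2\delta}D^2F\le n\quad\Longrightarrow\quad F_t\le\eps .
\end{equation}

On a large closed ball $B\subset\R^n$, let $\gamma_0(p)=(x_0,\xi_0,p)$. Define Lipschitz maps $\gamma_{k+1}=\gamma_k-\mu(\nabla F+y)$ by applying Lemma \ref{desc} to $F(t_k,\cdot)$ at $\gamma_k$, with $\mu=\mu_0$. We choose $|\omega|\le\Delta$ and $\Gamma$ so that $|y|=1$ on the compact subset of $B$ where $\ind_{-2\delta}D^2F>n$.

This choice is possible. On that subset $\pi(D^2F)$ has rank at least $n+1$. So the equation $\pi(D^2F)(\nabla F+\omega)=0$ locally determines $n+1$ coordinates of $\omega$ as Lipschitz functions of its other coordinates and of the point of $B$. As $B$ has dimension $n$, such $\omega$ form a null set. Take $\omega$ outside it, and then $\Gamma$ large.

For small $\Delta$ and $t_k\le t\le t_{k+1}$ we claim that
\[
F(t,\gamma_{k+1})\le F(t_k,\gamma_k)+\eps\Delta+C\Delta^2 .
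\]
If $|\nabla F|>\delta$ or $|y|=1$, the step lowers $F(t_k,\cdot)$ by at least $(1+|\nabla F|^2)/C$, whereas $|F_t(t,\gamma_{k+1})|\le C(1+|\nabla F|^2)$. Otherwise \eqref{Ft} applies, so $F_t(t,\gamma_{k+1})\le\eps+C(\Delta+|\nabla F|+|y|)$. Lemma \ref{desc} and Young's inequality then give the claim. The lemma also gives $F(t_k,\cdot)\le F(t_k,\gamma_k)+C\Delta^2$ on the segment from $\gamma_k$ to $\gamma_{k+1}$. For small $\Delta$ we thus have a homotopy from $(0,\gamma_0)$ to $(T,\gamma_N)$ along which $F\le F(0,\gamma_0)+\eps(T+1)<0$.

Now $F$ is bounded below on $\{p=0\}$. By convexity of $G_*$, it is also bounded below on $\{t=T,\ p=\alpha\nabla G(x),\ 0\le\alpha\le1\}$. Since $F(0,\gamma_0(p))\to-\infty$, the image of $\partial B$ avoids both sets during the homotopy, if $B$ is large. So the field $(p-\nabla G(x))\circ\gamma_N$ has degree one on $\partial B$, and it vanishes somewhere in $B$. There $F(T,\gamma_N)=S-G\ge0$, a contradiction.
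\end{proof}

\begin{cor}\label{hopf}
\textup{(i)} In every dimension,
\[
V^0=\min_p\Big\{p\cdot x_0+G_*(p)+\int_0^TH(t,p)dt\Big\},\qquad V^\kappa\ge V^0-n\kappa T .
\]
\textup{(ii)} Let $n=1$ and $\kappa\ge0$. For each $\eps>0$ there is a smooth $\Theta^\eps$, with bounded second and third derivatives in $p$ and $\Theta^\eps(T,\cdot)=G_*$, such that
\begin{equation}\label{appr}
\kappa\ind_{-\eps}\Theta^\eps_{pp}-\eps(1+|p|^2)\le\Theta^\eps_t+H\le\kappa\ind_\eps\Theta^\eps_{pp}+\eps(1+|p|^2).
\end{equation}
For any such family, $V^\kappa=\lim_{\eps\to0}\langle\Theta^\eps\rangle$.
\end{cor}

\begin{proof}
Suppose first, in any dimension, that such a family is given. For small $\eps$, the functions
\[
\Theta^\pm=\Theta^\eps\pm\eps\big[(T-t)(1+|p|^2)-(T+1)|p|^2\big]
\]
satisfy (a) and (b) of Theorem \ref{comp} respectively, for the terminal costs $G^\pm$ associated with $G_*\mp\eps(T+1)|p|^2$. They are coercive uniformly in $\eps$, because $H\ge-C(1+|p|)$. So $\langle\Theta^\pm\rangle-\langle\Theta^\eps\rangle\to0$. Also $\max\{G^\pm,-M\}\to\max\{G,-M\}$ uniformly for each $M$. By Theorem \ref{main}(a) and the form of $J_\theta$, the values $V^\kappa$ for $G^\pm$ tend to the value for $G$. Hence $\langle\Theta^\eps\rangle\to V^\kappa$.

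Let $H_\eps$ be a mollification of $H$ with $|H_\eps-H|\le\eps(1+|p|^2)/2$. Since $H$ is a quadratic form plus a Lipschitz function of $p$, the $p$-derivatives of $H_\eps$ of order $\ge2$ are bounded. For $\kappa=0$ take $\Theta^\eps=G_*+\int_t^TH_\eps\,ds$, which gives the formula in (i). The inequality in (i) follows by applying Theorem \ref{comp}(b) to $\Theta^--n\kappa(T-t)$.

For (ii), let $\phi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-\eps]$ and to $0$ on $[\eps,\infty)$. For $\nu>0$ the backward Cauchy problem
\[
w_t+(\nu w-\kappa\phi(w)+H_\eps)_{pp}=0,\qquad w(T,\cdot)=G_*'',
\]
is quasilinear and uniformly parabolic, with smooth bounded data. It has a smooth solution with bounded derivatives \cite[Chapter V, Section 8]{LSU}. The maximum principle bounds $w$ independently of $\nu$. Take $\nu$ with $\nu|w|\le\eps/2$, and put $\Theta^\eps=G_*+\int_t^T(\nu w-\kappa\phi(w)+H_\eps)ds$. Then $\Theta^\eps_{pp}=w$, and \eqref{appr} holds.
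\end{proof}

The formula for $V^0$ is the best cost of open loop controls, so it is a version of the result of \cite{BS70} on linear evasion games. For $n=1$, differentiating \eqref{indeq} in $p$ gives, formally, the total variation flow with a source term.

\begin{ex}
Let $T=2$, $x_0=0$, $L=0$, $G=-|x|^2/2$, and let $U$ be the unit ball of $\R^n$. Take $\sigma=\varsigma(t)I$ and $f=\alpha(t)u$, where $\varsigma$ is supported in $[0,1]$, $\alpha\ge0$ is supported in $[1,2]$, and $\int\varsigma^2=\int\alpha=1$. The best unrestricted control is $u=X(1)/|X(1)|$, with limiting exponent $-1/2$. By Corollary \ref{hopf}, $V^0=-1/4$ and $V^\kappa\ge-1/4-2n\kappa$. So the exponent $-1/2$ requires a gain of at least $(1-o(1))\theta/(8n)$.
\end{ex}

\section{Noncomputability}

One may ask whether the envelope $V^\kappa$ can always be replaced by the solution of an equation which can be solved numerically. For $\kappa=0$ it cannot. The idea of obtaining robust undecidability from an extension problem for continuous maps appears in \cite{FK15}.

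\begin{thm}
There is a computable sequence of problems satisfying \textup{(A1)--(A4)}, with $n=8$ and differing only in $l$, such that $V(0,x_0)=0$ for all of them, each has either $V^0=0$ or $V^0\ge1/2$, and no algorithm decides which.
\end{thm}

\begin{proof}
By the Novikov--Boone theorem \cite[Chapter 12]{Ro95}, there is a finite two-dimensional complex $\Sigma$ for which no algorithm decides whether a given edge loop $\gamma:S^1\to\Sigma$ is contractible. Embed $\Sigma$ linearly, with rational vertices, in the unit ball $U$ of $\R^5$. Fix a rational $r_0\le1$ such that the $r_0$-neighborhood of $\Sigma$ retracts onto $\Sigma$. Given $\gamma$, with a Lipschitz bound $\Lambda_\gamma$, let
\[
\mathcal A=\{(y,w):|y|\le1,\ w\in\Sigma\}\cup\{(y,\gamma(y/|y|)):|y|\ge1\}\subset\R^2\times\R^5 .
\]
By mollifying a function of the distance, construct a smooth Lipschitz $\ell$ with values in $[0,1]$, equal to $0$ on $\mathcal A$, and to $1$ at distance $\ge r_0/(1+\Lambda_\gamma)$ from $\mathcal A$. Take $T=4$, state $(\tau,y,w)$ starting from $0$, and
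\[
\dot\tau=1,\qquad\dot y=\varsigma(\tau)v,\qquad\dot w=\alpha(\tau)u,\qquad l=\chi(\tau)\ell(y,w).
\]
Here $\varsigma,\alpha,\chi$ are fixed computable smooth functions. We take $\varsigma$ supported in $[0,1]$ with $\int\varsigma^2=9$, and $\alpha$ supported in $[2,3]$ with $\int\alpha=1$. The function $\chi$ increases from $0$ for $\tau\le3$ to $1$ for $\tau\ge4$.

There is always a Borel map $\phi:\R^2\to\Sigma$ with graph in $\mathcal A$. The control $u=\phi(y(1))$, used on $[2,3]$, keeps $l=0$. So $V(0,x_0)=0$ by \eqref{fkslim}. If $\gamma$ is contractible, $\phi$ can be taken Lipschitz. A controller can record $y(1)$ by integrating $y$ over $[1,2]$, and so $V^0=0$ by Theorem \ref{main}(c).

Conversely, suppose $J(\mathcal C)<1/2$. For $|y|\le3$, the disturbance $v=\varsigma y/9$ leads to $y(1)=y$ and has $\frac12\int|v|^2\le1/2$. The resulting final value $w(y)$ is continuous in $y$, and $\ell(y,w(y))<1$. So $w$ maps the disc $|y|\le3$ into the $r_0$-neighborhood of $\Sigma$, and $|w(y)-\gamma(y/3)|<r_0$ for $|y|=3$. After retraction, $\gamma$ is contractible. Hence $V^0\ge1/2$ whenever $\gamma$ is not contractible.
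\end{proof}

For a noncontractible loop, these problems also show that $\kappa_c>0$ does occur in Theorem \ref{large}. By continuity, $V^\kappa$ then takes every value between $V(0,x_0)$ and $V^0$.

\appendix
\section{Proof of Lemma \ref{good}}

We show that each of (i) and (ii) fails with probability $o(1)$.

By \eqref{R}, $e^{-\theta(R+\mathcal L)}$ is the Girsanov martingale which removes the drift $\sigma\sigma^Tp$. Under the new measure, $(Y,z)$ has the law of the closed loop \eqref{sde}, \eqref{ctr}. So the first two terms in (i) have total expectation $e^{-\theta c}J_\theta(\mathcal C)=1$. Since $L\le0$, we also have $Ee^{-\theta R(t_k)}\le1$. With Lemma \ref{osc}, the left side of (i) has expectation at most $N+2+(2n+1)^N$. By Markov's inequality and \eqref{kraft}, (i) fails with probability $O(\theta^{nN}e^{-\theta\eta})$.

For (ii), let $(Y,z)$ and $(Y',z')$ correspond to $\p$ and $\p'$, and let $\Xi=|Y-Y'|^2+|z-z'|^2$. The function $g$ is $K$-Lipschitz, and $|u-u'|\le|z-z'|$. So It\^o's formula gives
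\[
d\Xi\le\big[(2K+C_\eta)\Xi+|p-p'|^2\big]ds+dM,\qquad d\langle M\rangle\le C\Xi^2ds,
\]
with a martingale $M$. Apply the Burkholder--Davis--Gundy and Gronwall inequalities to $e^{-2Ks}\Xi$. For each $q\ge2$ there is $C_q$, independent of $\theta$ and of the controller, such that
\begin{align*}
\Big\|\sup_{s\le t_k}\Xi\Big\|_{L^q}&\le C_q\int_0^{t_k}e^{2K(t_k-s)}|p-p'|^2ds\\
&\le C_q\sum_{i<k}\Delta\,e^{2K\Delta(k-i)}b^{-2(k-i+1)}\le C_qTb^{-2}.
\end{align*}
Here we used $e^{K\Delta}\le b$. The integrands in the second line of \eqref{R} differ by at most $C_\eta(\sqrt\Xi+|p-p'|)$. Also $|O_i^2-O_i'^2|\le2(O_i+O_i')\sup_{s\le t_k}\sqrt\Xi$ for $i<k$, and the $O_i$ have bounded moments. After changing $C_q$ we obtain $\|Z_k(\p)-Z_k(\p')\|_{L^q}\le C_q/b$. So each inequality in (ii) fails with probability at most $(C_q\theta/b)^q$. There are at most $N(C_\eta\theta b^{N+1})^{2nN}$ of them. Since $b$ grows exponentially in $\theta$, it suffices to take $q>2nN(N+1)$. \qed

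\begin{thebibliography}{99}
\bibitem{BS70} N.\,N. Barabanova and A.\,I. Subbotin, On continuous evasion strategies in game problems on the encounter of motions, \emph{J. Appl. Math. Mech.} 34 (1970).
\bibitem{BD98} M. Bou\'e and P. Dupuis, A variational representation for certain functionals of Brownian motion, \emph{Ann. Probab.} 26 (1998), 1641--1659.
\bibitem{Br01} S.\,A. Brykalov, Continuous feedback in some differential games, IIASA Interim Report IR-01-042, 2001.
\bibitem{Ch91} M. Chaperon, Lois de conservation et g\'eom\'etrie symplectique, \emph{C. R. Acad. Sci. Paris S\'er. I} 312 (1991), 345--348.
\bibitem{CN26} D. Criens and M. Nendel, A small-noise analysis of controlled functional differential equations with Gaussian noise, arXiv:2607.22362.
\bibitem{F04} W.\,H. Fleming, Max-plus stochastic processes, \emph{Appl. Math. Optim.} 49 (2004), 159--181.
\bibitem{FKS} W.\,H. Fleming, H. Kaise and S.-J. Sheu, Max-plus stochastic control and risk-sensitivity, \emph{Appl. Math. Optim.} 62 (2010), 81--144. Numbering as in arXiv:0901.3007.
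\bibitem{FM92} W.\,H. Fleming and W.\,M. McEneaney, Risk sensitive optimal control and differential games, in \emph{Stochastic Theory and Adaptive Control}, Springer, 1992, 185--197.
\bibitem{FK15} P. Franek and M. Kr\v c\'al, Robust satisfiability of systems of equations, \emph{J. ACM} 62 (2015).
\bibitem{J73} D.\,H. Jacobson, Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games, \emph{IEEE Trans. Automat. Control} 18 (1973), 124--131.
\bibitem{Ja92} M.\,R. James, Asymptotic analysis of nonlinear stochastic risk-sensitive control and differential games, \emph{Math. Control Signals Systems} 5 (1992), 401--417.
\bibitem{KS88} N.\,N. Krasovskii and A.\,I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.
\bibitem{LSU} O.\,A. Ladyzhenskaya, V.\,A. Solonnikov and N.\,N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
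\bibitem{LS88} A.\,C. Lazer and S. Solimini, Nontrivial solutions of operator equations and Morse indices of critical points of min-max type, \emph{Nonlinear Anal.} 12 (1988), 761--775.
\bibitem{M81} L.\,R. Marino, General theory of metastable operation, \emph{IEEE Trans. Comput.} 30 (1981), 107--115.
\bibitem{MS79} J.\,J. Mor\'e and D.\,C. Sorensen, On the use of directions of negative curvature in a modified Newton method, \emph{Math. Programming} 16 (1979), 1--20.
\bibitem{R18} V. Roos, Variational and viscosity operators for the evolutive Hamilton--Jacobi equation, arXiv:1801.09889.
\bibitem{Ro95} J.\,J. Rotman, \emph{An Introduction to the Theory of Groups}, 4th ed., Springer, 1995.
\bibitem{Ve80} H.\,J.\,M. Veendrick, The behavior of flip-flops used as synchronizers and prediction of their failure rate, \emph{IEEE J. Solid-State Circuits} 15 (1980), 169--176.
\bibitem{V92} C. Viterbo, Symplectic topology as the geometry of generating functions, \emph{Math. Ann.} 292 (1992), 685--710.
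\bibitem{W90} P. Whittle, \emph{Risk-sensitive Optimal Control}, Wiley, 1990.
\end{thebibliography}

\end{document}
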